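\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}\def\Pr{\mathbb P}\def\R{\mathbb R}\def\ID{\mathbf 1}
\def\A{\mathcal A}\def\F{\mathcal F}\def\K{\mathcal K}
\def\cE{\mathcal E}\def\cR{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp Limits for Bahadur Representations in Contextual Bandits:\\ Efficiency versus Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Bahadur representation writes an estimation error as a sum of independent terms plus a remainder. For weighted stochastic gradient descent in contextual bandits, Chang et al.\ (2022) bound the remainder by $T^{-1/5}$ at best, and attribute this slow rate to adaptive data collection. We determine how far the rate can be improved in linear and logistic bandits. With a leading term of their form, the optimal order over all algorithms and estimators is $T^{-1/4}$. With arbitrary independent terms, the answer depends on efficiency. If the normalized risk may exceed the Cram\'er--Rao bound by $e_T$, where $T^{-1/2}\ll e_T\ll1$, then the minimax mean squared remainder is $(1+o(1))\Gamma^2/(Te_T)$. The constant $\Gamma$ is a perimeter of the decision boundary in the Fisher metric, and it vanishes only for non-adaptive policies. The lower bound holds for every algorithm that implements the policy. For two-armed $\varepsilon$-greedy and exponential policies, it is attained by an online estimator whose weights taper to zero at the decision boundary.
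\end{abstract}

\section{Introduction}

The bandit problem, which goes back to Robbins (1952), asks an agent to learn about several actions while using them. In the contextual version, the agent sees a covariate $X_t$, chooses an action $A_t$, and receives a reward whose law depends on $X_t^\top\theta_{A_t}$. Later actions respond to earlier rewards, so the observations are dependent. One way to bring inference for $\theta$ back to classical theory is a Bahadur representation
\begin{equation}\label{eq:bahadur}
\sqrt T\,\Sigma^{-1/2}(\hat\theta_T-\theta)=\sum_{t=1}^Tf_t(Z_t)+R_T .
\end{equation}
Here $\Sigma$ is the asymptotic covariance, and the independent variables $Z_t$ contain the covariate, the random seed and the potential outcomes of round $t$. In a smooth model with i.i.d.\ data, maximum likelihood is efficient and has $R_T$ of order $T^{-1/2}$.

Chang et al.\ (2022) proved \eqref{eq:bahadur} for averaged, weighted stochastic gradient descent (SGD) with step sizes of order $t^{-\alpha}$. Their leading term uses the actions of an oracle that knows $\theta$. For linear regression under $\varepsilon$-greedy and exponential policies, they obtain
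\[
R_T=\mathcal O_p\big(T^{1/2-\alpha}+T^{-\alpha/4}+T^{\alpha-1}\big),
\]
which is $T^{-1/5}$ at the best $\alpha$. They regard a slowdown as an unavoidable cost of learning the policy. Their lower bound (Section F.1 there) has order $T^{-1/4}$, but it concerns one term in the expansion of their own estimator. It leaves open what another algorithm, estimator or leading term could achieve. In a separate part of their paper, they show how the weights on the observations determine efficiency.

We show that efficiency and the size of the remainder constrain each other. An efficient estimator gives full weight to an observed reward and no weight to an unobserved one. The weight of a potential outcome therefore jumps when $\theta$ crosses the decision boundary of that round. Yet the data cannot separate parameters that are $T^{-1/2}$ apart, so the weights of a nearly linear estimator must vary slowly with $\theta$. Smoothing the jump over a layer of width $h$ loses order $h$ in efficiency and leaves a mean squared remainder of order $1/(Th)$. No procedure does better, even in the constant.

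Write $\cE_T$ for the excess of the normalized risk over the Cram\'er--Rao bound, and $\cR_T$ for the mean squared remainder under the best choice of the $f_t$. Our contributions are as follows.
\begin{itemize}
\item \emph{A lower bound for all procedures.} If $\cE_T\to0$ and $\cR_T=o(T^{-1/2})$, then
\[
\liminf_{T\to\infty}\ T\,\cE_T\,\cR_T\ \ge\ \Gamma^2 ,
\]
where $\Gamma>0$ whenever the limiting allocation depends on $\theta$. No efficient estimator then has the classical remainder $T^{-1/2}$.
\item \emph{A matching estimator.} For a class containing the two-armed $\varepsilon$-greedy and exponential policies, an online estimator with tapered weights attains $\Gamma^2$ throughout the range $T^{-1/2}\ll\cE_T\ll1$. An efficient estimator can thus have remainder $T^{-1/2+o(1)}$.
\item \emph{The optimal rate for oracle leading terms.} For leading terms of the form used by Chang et al., the rate $T^{-1/5}$ improves to $T^{-1/4}$ and no further.
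\end{itemize}
The joint law of the potential outcomes is not identifiable. Our upper bounds hold for every joint law, and the matching lower bounds hold when the outcomes are conditionally independent. We also prove a $T^{-1/4}$ barrier when all arms share one noise variable, as in the linear example of Chang et al.

Section~\ref{sec:setup} defines the model and the two criteria. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates $\Gamma$ for two policies. All proofs are in the supplement.

\subsection{Related works}

\paragraph{Inference from adaptively collected data}
Chen, Lu and Song (2021) proved asymptotic normality for SGD with inverse probability weights, and Chang et al.\ (2022) extended it to general weights. Hadad et al.\ (2021) and Zhang, Janson and Murphy (2021) choose weights that stabilize the variance. Shen, Zhang and Zhou (2026) obtain an $\mathcal O_p(T^{-1/2})$ remainder for the last SGD iterate with steps of order $1/t$. They do not require the leading term to have independent summands, and their limiting covariance is in general not the efficient one. Corollary~\ref{cor:barrier} shows that their order cannot hold uniformly in mean square once both are required.

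\paragraph{Lower bounds for adaptive designs}
Hu, Rosenberger and Zhang (2006) bound the variance of the allocation proportions through the gradient of the target allocation in the inverse Fisher metric. The same gradient appears in $\Gamma$. Chen and Lu (2026) prove a product inequality between regret and the variability of the pull counts. Both results concern the allocation, whereas ours concerns estimators computed from the data.

\paragraph{Bahadur representations and methods}
The remainder of a sample quantile has order $n^{-1/4}$ (Bahadur, 1966; Kiefer, 1967). Smoothing the loss with bandwidth $h$ reduces it to about $(nh)^{-1/2}$ (Fernandes, Guerre and Horta, 2021; He et al., 2023). Our estimator transfers this idea to the decision boundary. It is made online by accumulating linearized estimating equations, as in Schifano et al.\ (2016). Our lower bound uses three classical devices: the integration by parts behind the van Trees inequality (Gill and Levit, 1995), a quadratic test statistic in the spirit of Bhattacharyya (1946), and the chain-rule argument that Modica and Mortola (1977) used to extract a perimeter from a gradient energy. We know of no earlier lower bound on the Bahadur remainder that covers all estimators in an adaptive experiment.

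\section{Problem Setup}\label{sec:setup}

Let $\A$ be a finite set of actions and let $d=p|\A|$. The parameter $\theta=(\theta_a)_{a\in\A}$ ranges over a bounded connected open set $\Theta\subset\R^d$, which may be arbitrarily small. For $x\in\R^p$, the vector $x^{(a)}\in\R^d$ has $x$ in block $a$ and zeros elsewhere.

Round $t$ starts with $\omega_t=(X_t,U_t)$, where the random seed $U_t$ is independent of $X_t$. The law of $\omega_t$ does not depend on $\theta$. The variables $Z_t=(\omega_t,(Y_t(a))_{a\in\A})$ are i.i.d.\ under $\Pr_\theta$. Given $\omega_t$, the potential outcome $Y_t(a)$ has mean $\mu(X_t^\top\theta_a)$ and follows one of two models.

\begin{example}[Linear Regression]\label{eg:lin}
$Y_t(a)$ is Gaussian with unit variance, and $\mu(u)=u$.
\end{example}
\begin{example}[Logistic Regression]
$Y_t(a)\in\{0,1\}$, and $\mu(u)=(1+e^{-u})^{-1}$.
\end{example}

We call the outcomes \emph{independent} if the $Y_t(a)$, $a\in\A$, are conditionally independent given $\omega_t$.

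The history is $\mathcal H_t=(\omega_s,A_s,Y_s(A_s))_{s\le t}$. For each horizon $T$, a \emph{procedure} chooses $A_t$ as a measurable function of $(\mathcal H_{t-1},\omega_t)$ and returns an estimator $\hat\theta_T(\mathcal H_T)$. It may use $T$, $\Theta$ and the law of $\omega_t$.

A \emph{target policy} $\pi_a(\theta,x)$ is the probability with which one would choose $a$ at $x$ if $\theta$ were known. Define the mean allocation
\[
\bar\pi_{T,a}(\theta,x)=\frac1T\sum_{t=1}^T\Pr_\theta(A_t=a\mid X_t=x).
\]
A procedure \emph{implements} $\pi$ if $\E|\bar\pi_{T,a}(\theta,X)-\pi_a(\theta,X)|\to0$ for all $a$ and all $\theta\in\Theta$. No rate is required. The information matrix of the target policy is
\[
H(\theta)=\sum_a\E\big[\pi_a(\theta,X)\,\mu'(X^\top\theta_a)\,X^{(a)}X^{(a)\top}\big].
\]
Let $H_T$ be the same matrix with $\bar\pi_T$ in place of $\pi$. Then $TH_T$ is the Fisher information of $\mathcal H_T$.

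Put $\Delta=\sqrt T\,H(\theta)^{1/2}(\hat\theta_T-\theta)$. The \emph{efficiency loss} and the \emph{mean squared remainder} are
\begin{align}
\cE_T(\theta)&=\E_\theta\|\Delta\|^2-\big\{d-\tr\big(H^{-1}(H_T-H)\big)\big\},&\cE_T&=\sup_{\theta\in\Theta}\max\{\cE_T(\theta),0\},\label{eq:E}\\
\cR_T(\theta)&=\inf_{f_1,\dots,f_T}\E_\theta\Big\|\Delta-\sum_{t=1}^Tf_t(Z_t)\Big\|^2,&\cR_T&=\sup_{\theta\in\Theta}\cR_T(\theta).\label{eq:R}
\end{align}
The braces in \eqref{eq:E} contain the Cram\'er--Rao bound $\tr(HH_T^{-1})$, linearized at $H_T=H$. The trace term prevents a procedure from hiding its loss by collecting more information than $\pi$ does. If $H_T-H=\mathcal O(T^{-1/2})$, as for our estimator, then $\cE_T(\theta)=\E_\theta\|\Delta\|^2-d+\mathcal O(T^{-1/2})$.

The square-integrable functions $f_t$ in \eqref{eq:R} may depend on $T$ and $\theta$ in any way. A lower bound on $\cR_T$ therefore applies to every representation \eqref{eq:bahadur}.

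Finally, define the standardized features and noises
\[
v_a(\theta,x)=\mu'(x^\top\theta_a)^{1/2}H^{-1/2}x^{(a)},\qquad c_a=\|v_a\|^2,\qquad
\epsilon_{ta}=\frac{Y_t(a)-\mu(X_t^\top\theta_a)}{\mu'(X_t^\top\theta_a)^{1/2}}.
\]
We write $v_{ta}$ and $c_{ta}$ for the values at $x=X_t$.

\section{Optimal Bahadur Remainders under Adaptive Sampling}\label{sec:main}

\subsection{A lower bound for all procedures}

\begin{assumption}\label{as:1}
The covariate $X$ is nonzero almost surely and has moments of all orders. On $\Theta$, the matrix $H$ is Lipschitz and its eigenvalues are bounded away from zero.
\end{assumption}

The policy itself may be discontinuous, so we measure its dependence on $\theta$ by a total variation. Call a family of Lipschitz fields $\xi_a(\theta,x)\in\R^d$ \emph{admissible} if it has compact support in $\Theta\times(\R^p\setminus\{0\})$ and
\[
\|H(\theta)^{1/2}\xi_a(\theta,x)\|\le\lambda(\theta)\,c_a(\theta,x)
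\]
for some probability density $\lambda$ with $\sqrt\lambda\in C_c^1(\Theta)$. The \emph{perimeter} of $\pi$ is
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{\xi\text{ admissible}}\Gamma(\xi),\qquad
\Gamma(\xi)=\frac12\sum_a\int_\Theta\E\big[\pi_a(\theta,X)\dv_\theta\xi_a(\theta,X)\big]\,d\theta .
\end{equation}
Every smooth compactly supported field is admissible after scaling. Hence $\Gamma=0$ exactly when $\pi$ agrees almost everywhere with a policy that does not depend on $\theta$. An explicit formula is given in \eqref{eq:gamma}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:1} hold and let the outcomes be independent. If a procedure implements $\pi$ and satisfies $\cE_T\to0$ and $\sqrt T\,\cR_T\to0$, then
\[
\liminf_{T\to\infty}\ T\,\cE_T\,\cR_T\ \ge\ \Gamma^2 .
\]
The same statement holds along any subsequence of horizons.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. Its main step shows that $\cR_T$ controls how fast the weights of an arbitrary estimator can change with $\theta$. To get the sharp constant, this control must involve only the information in the observed outcomes.

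\begin{corollary}\label{cor:barrier}
Let Assumption~\ref{as:1} hold, with independent outcomes and $\Gamma>0$. For every procedure that implements $\pi$:
\begin{enumerate}
\item[(a)] if $\cE_T\to0$, then $T\cR_T\to\infty$;
\item[(b)] if $\cE_T=\mathcal O(T^{-1/2})$, then $\liminf\sqrt T\,\cR_T>0$.
\end{enumerate}
\end{corollary}

Indeed, a subsequence violating either conclusion would satisfy the hypotheses of Theorem~\ref{thm:lower} and have $T\cE_T\cR_T\to0$.

Part (b) is not merely an effect of unobserved noise. It persists when the observed reward reveals the noise of every arm.

\begin{theorem}\label{thm:shared}
In Example~\ref{eg:lin}, suppose that $Y_t(a)=X_t^\top\theta_a+\epsilon_t$ for all $a$. Let Assumption~\ref{as:1} hold with $\Gamma>0$. Suppose that a procedure implements $\pi$ and that
\[
\sup_{\theta\in\Theta}\frac1T\sum_{t=1}^T\Pr_\theta(A_t\ne A_t^*)\to0
\]
for some actions $A_t^*$ determined by $(\theta,\omega_t)$. If $\cE_T=\mathcal O(T^{-1/2})$, then $\liminf\sqrt T\,\cR_T>0$.
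\end{theorem}

\subsection{An online estimator with tapered weights}

Now let $\A=\{0,1\}$ and $\beta=\theta_1-\theta_0$. A \emph{threshold policy} has a seed $U\in[-\infty,\infty]$, and
\[
A_t^*(\theta)=\ID\{U_t\le X_t^\top\beta\},\qquad\pi_1(\theta,x)=\Pr(U\le x^\top\beta).
\]

\begin{assumption}\label{as:2}
The policy is a threshold policy, $p\ge2$, and $X$ has a smooth, rapidly decreasing density $f$. The closure of $\Theta$ lies in the interior of a compact convex set $\K$ on which $\beta\ne0$ and $H\succ0$.
\end{assumption}

This is the non-degenerate model of Chang et al., with their condition on the density. It implies Assumption~\ref{as:1} by Lemma~\ref{lem:boundary}. Define the standardized margin by
\[
z(\theta,\omega)=\frac{X^\top\beta-U}{\sigma(\theta,X)},\qquad
\sigma(\theta,x)=\big\|H(\theta)^{-1/2}(x^{(1)}-x^{(0)})\big\|.
\]
With $dS$ denoting surface measure, define the boundary measure $\nu_\theta$ by
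\[
\int F\,d\nu_\theta=\frac1{\|\beta\|}\,\E\Big[\ID\{|U|<\infty\}\int_{x^\top\beta=U}F(x)f(x)\,dS(x)\Big].
\]
Lemma~\ref{lem:boundary} shows that
\begin{equation}\label{eq:gamma}
\Gamma=\sup_{\theta\in\Theta}\gamma(\theta),\qquad\gamma(\theta)=\frac12\int(c_0+c_1)\,\sigma\,d\nu_\theta .
\end{equation}

\paragraph{Actions.} We drive the policy by projected SGD. Start from $\vartheta_1\in\K$, play $A_t=A_t^*(\vartheta_t)$, and update
\begin{equation}\label{eq:pilot}
\vartheta_{t+1}=\Pi_\K\Big(\vartheta_t+\frac\eta t\,X_t^{(A_t)}\big\{Y_t(A_t)-\mu(X_t^\top\vartheta_{t,A_t})\big\}\Big),
\end{equation}
where $\eta$ is a sufficiently large constant, specified in Lemma~\ref{lem:pilot}.

\paragraph{Weights.} A \emph{taper} is a smooth function $k:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ for all large arguments. Put
\[
\kappa_0=\int_0^\infty(1-k)^2,\qquad\kappa_1=\int_0^\infty k'^2 .
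\]
Given a bandwidth $h\in[T^{-1/2},1)$, let $t_0=Th^2$ and $h_t=\max\{h,\,t_0^{1/4}t^{-1/2}\}$. Set
\begin{align*}
w_{ta}(\vartheta)&=\ID\{t>t_0\}\;k\big((2a-1)\,z(\vartheta,\omega_t)/h_t\big),\\
\psi_t(\vartheta)&=\sum_aw_{ta}(\vartheta)\,X_t^{(a)}\big\{Y_t(a)-\mu(X_t^\top\vartheta_a)\big\}.
\end{align*}
At $\vartheta=\vartheta_t$, both $w_{ta}$ and $\nabla w_{ta}$ vanish for $a\ne A_t$. So $\psi_t(\vartheta_t)$ and the Jacobian $\nabla\psi_t(\vartheta_t)$ are observed.

\paragraph{Estimator.} Solve the linear system
\begin{equation}\label{eq:est}
\sum_{t=1}^T\big\{\psi_t(\vartheta_t)+\nabla\psi_t(\vartheta_t)(\tilde\theta-\vartheta_t)\big\}=0
\end{equation}
and return $\hat\theta_T=\Pi_\K\tilde\theta$. If the system is singular, return $\vartheta_1$. Apart from $\vartheta_t$, only one vector and one $d\times d$ matrix are stored.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:2} hold, with any joint law of the potential outcomes. The procedure \eqref{eq:pilot}--\eqref{eq:est} implements $\pi$, and the following hold uniformly in $\theta\in\Theta$.
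\begin{enumerate}
\item[(a)] If $h\to0$ and $Th^2\to\infty$, then
\[
\cE_T(\theta)=\big(2\kappa_0\gamma(\theta)+o(1)\big)h,\qquad
\cR_T(\theta)\le\frac{2\kappa_1\gamma(\theta)+o(1)}{Th}.
\]
\item[(b)] If $h=T^{-1/2}$, then $\cE_T=\mathcal O(T^{-1/2})$ and, with $A_t^*=A_t^*(\theta)$,
\[
\E_\theta\Big\|\Delta-\frac1{\sqrt T}\sum_{t=1}^Tv_{tA_t^*}\epsilon_{tA_t^*}\Big\|^2=\mathcal O(T^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The function $k(u)=(1-e^{-u})_+$ has $\kappa_0=\kappa_1=1/2$. Tapers approximate it with $4\kappa_0\kappa_1\to1$, so the two bounds meet.

\begin{corollary}[Exact trade-off]\label{cor:exact}
Let Assumption~\ref{as:2} hold, with independent outcomes and $\Gamma>0$. Let $e_T\to0$ and $\sqrt T\,e_T\to\infty$. Every procedure that implements $\pi$ with $\cE_T\le e_T$ for large $T$ satisfies
\[
\cR_T\ \ge\ (1+o(1))\,\frac{\Gamma^2}{T\,e_T},
\]
and one such procedure attains equality.
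\end{corollary}

For example, an efficiency loss of $T^{-1/5}$ permits a root mean squared remainder of $\Gamma T^{-2/5}$. The law of $X$ enters the weights only through $\sigma$. Replacing $\sigma(\theta,x)$ by $\|x\|$ changes the constants in Theorem~\ref{thm:upper}, but the proof gives the same orders.

\subsection{Oracle leading terms}

Consider leading terms of the form
\begin{equation}\label{eq:W}
W=\frac1{\sqrt T}\sum_{t=1}^TC_{T,t}(\theta,\omega_t)\,v_{tA_t^*}\epsilon_{tA_t^*},
\end{equation}
where the singular values of the matrices $C_{T,t}$ are uniformly bounded away from zero for large $T$ and $T/4\le t\le T/2$. Up to normalization, the leading term in Theorem~3.2 of Chang et al.\ has this form. Their weights are bounded below, and their matrices $Q_t^T$ converge to an inverse Hessian on this range of $t$.

\begin{proposition}\label{prop:oracle}
Let Assumption~\ref{as:2} hold, with independent outcomes and $\Gamma>0$. For $W$ as in \eqref{eq:W}, there is $c>0$ such that every procedure satisfies
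\[
\liminf_{T\to\infty}\ \sup_{\theta\in\Theta}\Pr_\theta\big(\|\Delta-W\|\ge cT^{-1/4}\big)\ge c .
\]
\end{proposition}

Theorem~\ref{thm:upper}(b) attains this order with $C_{T,t}=I_d$. To go below $T^{-1/4}$, one must give up the lower bound on the weights.

\begin{remark}[Scope]
The lower bounds concern the worst case over an open set, as they must, since a procedure can be tailored to one parameter value. They concern the remainder itself and do not give a lower bound on the error of normal approximation. We do not determine the best constant when $\cE_T\asymp T^{-1/2}$ or when the noise is shared, and we prove attainability for two arms only.
\end{remark}

\section{Practical Examples}\label{sec:examples}

\subsection{The $\varepsilon$-greedy policy}

Let $U=0$ with probability $1-\varepsilon$, and $U=\pm\infty$ with probability $\varepsilon/2$ each. On $\K$, the modified $\varepsilon$-greedy policy of Chang et al.\ coincides with this one for large $t$. After round $t_0$, the tapered estimator gives full weight to the exploration rounds and discounts only the greedy rounds that were close calls.

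For linear regression with $X\sim\mathcal N(0,I_p)$, symmetry gives $H=I_d/2$. Hence $c_a=2\|x\|^2$ and $\sigma=2\|x\|$, and \eqref{eq:gamma} becomes
\[
\gamma(\theta)=\frac{4(1-\varepsilon)\,\E\chi_{p-1}^3}{\sqrt{2\pi}\,\|\theta_1-\theta_0\|},
\]
where $\chi_{p-1}$ is the norm of a standard Gaussian vector in $\R^{p-1}$. The optimal value of $T\cE_T\cR_T$ thus grows like $p^3$. It also grows like the inverse square of the distance from $\Theta$ to the degenerate model $\theta_0=\theta_1$.

\subsection{The exponential policy and other policies}

A standard logistic seed gives $\pi_a\propto\exp(x^\top\theta_a)$, and
\[
\gamma(\theta)=\tfrac12\,\E\big[(c_0+c_1)\,\sigma\,\pi_0\pi_1\big]>0 .
\]
A smooth policy therefore faces the same trade-off, because the action is still a discontinuous function of $\theta$ once the seed is fixed. Clipping the probabilities amounts to sending the tails of $U$ to $\pm\infty$, so it is also covered. With $X\equiv1$, Theorem~\ref{thm:lower} applies to response-adaptive trials without covariates.

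\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Stat.} 37.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8.

Chang, X., X.~Chen, Z.~Lai, H.~Li, Z.~Liu, and Y.~Zhang (2022). Online statistical inference for contextual bandits via stochastic gradient descent. arXiv:2212.14883, revised version.

Chen, H., W.~Lu, and R.~Song (2021). Statistical inference for online decision making via stochastic gradient descent. \emph{J. Am. Stat. Assoc.} 116.

Chen, Y. and J.~Lu (2026). Bandit allocational instability. arXiv:2602.07472.

Fernandes, M., E.~Guerre, and E.~Horta (2021). Smoothing quantile regressions. \emph{J. Bus. Econ. Stat.} 39.

Gill, R.~D. and B.~Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

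Hadad, V., D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118.

Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

He, X., X.~Pan, K.~M. Tan, and W.-X. Zhou (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econom.} 232.

Hu, F., W.~F. Rosenberger, and L.-X. Zhang (2006). Asymptotically best response-adaptive randomization procedures. \emph{J. Stat. Plan. Inference} 136.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Stat.} 38.

Modica, L. and S.~Mortola (1977). Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B} 14.

Robbins, H. (1952). Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} 58.

Schifano, E.~D., J.~Wu, C.~Wang, J.~Yan, and M.-H. Chen (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58.

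Shen, Y., Y.~Zhang, and W.-X. Zhou (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Zhang, K., L.~Janson, and S.~Murphy (2021). Statistical inference with M-estimators on adaptively collected data. \emph{Neural Information Processing Systems}.
\par}

\appendix
\numberwithin{equation}{section}

\section{Notations}

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|V\|_q=(\E_\theta\|V\|^q)^{1/q}$. Let $\F_t$ be generated by $Z_1,\dots,Z_t$. For an array $(V_{ta})$, write
\[
\langle V\rangle=\frac1T\sum_{t=1}^T\sum_{a\in\A}\E_\theta V_{ta}.
\]
Indices are dropped inside these brackets. Constants $C$ may change from line to line and never depend on $T$, $t$, $h$ or $\theta$.

We use Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem~2.12) in the following form, obtained by centering the summands. For adapted $V_t$ and $q\ge2$,
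\begin{equation}\label{eq:ros}
\Big\|\sum_tV_t\Big\|_q\le\sum_t\big\|\E[V_t\mid\F_{t-1}]\big\|_q
+C\Big(\sum_t\big\|\E[\|V_t\|^2\mid\F_{t-1}]\big\|_{q/2}\Big)^{1/2}
+C\Big(\sum_t\E\|V_t\|^q\Big)^{1/q}.
\end{equation}

\section{Proofs of the lower bounds}\label{sec:pf-lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an admissible $\xi$ with density $\lambda$, and fix $\delta\in(0,1/4)$. Constants may depend on these choices. Since $\cE_T\to0$, we may assume $\E_\theta\|\Delta\|^2\le C$ on $\Theta$.

We will differentiate expectations involving $\hat\theta_T$ with respect to $\theta$. For bounded $\hat\theta_T$, this is ordinary differentiation under the integral. In general, truncate $\hat\theta_T$. By Cauchy--Schwarz and dominated convergence, the expectations and the formulas for their derivatives converge in $L^1$, locally in $(\theta,x)$. The formulas therefore hold for weak derivatives, which is all we need.

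\paragraph{Step 1: the estimator is close to the score.}
Let $\iota_{ta}=\ID\{A_t=a\}$ and
\[
M_t=T^{-1/2}\sum_{s\le t}\sum_b\iota_{sb}v_{sb}\epsilon_{sb},\qquad e(\theta)=\E_\theta\|\Delta-M_T\|^2 .
\]
The score of $\mathcal H_T$ is $\sqrt TH^{1/2}M_T$, and $\E\|M_T\|^2=\tr(H^{-1}H_T)$. With the bias $\mathsf b(\theta)=\E_\theta\hat\theta_T-\theta$, we have $\E[\Delta^\top M_T]=d+\dv\mathsf b$. Hence
\[
e(\theta)=\cE_T(\theta)-2\dv\mathsf b(\theta).
\]
Also $\|\mathsf b\|\le C\sqrt{e/T}$, because $\E M_T=0$. Put $\bar e=\int\lambda e$. Integration by parts and Cauchy--Schwarz give
\[
\bar e\le\cE_T+4\int\|\mathsf b\|\sqrt\lambda\,\|\nabla\sqrt\lambda\|\le\cE_T+C\sqrt{\bar e/T}.
\]
So $\sqrt{\bar e}\le\sqrt{\cE_T}+CT^{-1/2}$. Define
\[
m(\theta)=\big(\sqrt{e(\theta)}+\sqrt{\cR_T}\big)^2,\qquad n(\theta)=m(\theta)+\delta^{-2}\cR_T+T^{-1},\qquad\bar n=\int\lambda n .
\]
The function $n$ is uniformly bounded, and
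\begin{equation}\label{eq:nbar}
\sqrt{\bar n}\le\sqrt{\cE_T}+C\sqrt{\cR_T}+CT^{-1/2}\to0 .
\end{equation}

\paragraph{Step 2: the weights of an arbitrary estimator.}
Define
\[
D_{ta}=\sqrt T\,\E[\Delta\epsilon_{ta}\mid\F_{t-1},\omega_t],\quad
g_{ta}=\E[D_{ta}\mid\omega_t],\quad
u_{ta}=\frac{v_{ta}^\top g_{ta}}{c_{ta}},\quad
q_{ta}=\E[\iota_{ta}\mid\omega_t].
\]
The scalar $u_{ta}$ is a function of $(\theta,\omega_t)$. It plays the role of the weight given to $Y_t(a)$. The estimator uses only observed rewards, so
\begin{equation}\label{eq:unobs}
(1-\iota_{ta})\Delta\ \text{ does not depend on }Y_t(a).
\end{equation}
By independence of the outcomes, $D_{ta}=0$ on $\{A_t\ne a\}$.

Products of $\epsilon_{ta}$ with $(\F_{t-1},\omega_t)$-measurable coefficients are orthogonal for distinct pairs $(t,a)$. We apply Bessel's inequality to $\Delta-M_T$ and to $\Delta-\sum_tf_t(Z_t)$. The coefficient of $\epsilon_{ta}$ in $\sum_tf_t(Z_t)$ is a function of $\omega_t$ alone, and $g_{ta}$ is the closest such function to $D_{ta}$. Therefore
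\begin{equation}\label{eq:bessel}
\langle\|D-\iota v\|^2\rangle\le e,\qquad\langle\|D-g\|^2\rangle\le\cR_T .
\end{equation}
Projecting on $v_{ta}$, and using $D_{ta}=0$ when $\iota_{ta}=0$, we obtain
\begin{equation}\label{eq:u}
\langle c\,q(1-q)\rangle\le\langle c\,(u-\iota)^2\rangle\le m,\qquad\langle c\,u^2(1-\iota)\rangle\le\cR_T .
\end{equation}

Choose $\Phi\in C^1(\R)$ with
\[
\Phi(0)=0,\qquad0\le\Phi'(u)\le(1-u)\ID\{\delta\le u\le1-\delta\},\qquad\Phi(1)\ge\tfrac12-2\delta .
\]
Then $\Phi'(u)^2\le\iota(1-u)^2+\delta^{-2}(1-\iota)u^2$ and $\Phi'(u)\le\delta^{-2}(u-\iota)^2$. By \eqref{eq:u},
\begin{equation}\label{eq:Phi}
\langle c\,\Phi'(u)^2\rangle\le n,\qquad\langle c\,\Phi'(u)\rangle\le Cn .
\end{equation}

\paragraph{Step 3: the weights must follow the policy.}
We have $|\Phi(u)-\Phi(1)\iota|\le|u-\iota|$. On the support of $\xi$, the function $c_a$ is bounded below. Moreover, $\dv\xi_a$ is bounded and vanishes almost everywhere on $\{\lambda=0\}$. Thus
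\[
\int\big\langle|\Phi(u)-\Phi(1)\iota|\,|\dv\xi|\big\rangle\,d\theta\le C\int_{\lambda>0}\sqrt m\,d\theta\to0,
\]
because $m$ is bounded and $\int\lambda m\to0$. The procedure implements $\pi$, so $\int\langle\iota\dv\xi\rangle\,d\theta\to2\Gamma(\xi)$. The law of $\omega_t$ does not depend on $\theta$, so we may integrate by parts:
\begin{equation}\label{eq:parts}
2\Phi(1)\Gamma(\xi)+o(1)=\int\langle\Phi(u)\dv\xi\rangle\,d\theta=-\int\langle\Phi'(u)\,\xi^\top\nabla_\theta u\rangle\,d\theta .
\end{equation}

\paragraph{Step 4: differentiating the weights.}
Fix $\theta$ with $\lambda(\theta)>0$. Write $\xi_{ta}=\xi_a(\theta,X_t)$, and let $\partial$ denote the derivative in the direction $\xi_{ta}$. With $\ell_{ta}=H^{1/2}v_{ta}/c_{ta}$, we have $u_{ta}=T\ell_{ta}^\top\E_\theta[\hat\theta_T\epsilon_{ta}\mid\omega_t]$. The score of all potential outcomes is $H^{1/2}\sum_{s,b}v_{sb}\epsilon_{sb}$. Hence
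\[
\partial\,\E_\theta[\hat\theta_T\epsilon_{ta}\mid\omega_t]
=\E_\theta\Big[\hat\theta_T\Big(\tau_{ta}+\epsilon_{ta}\sum_{s\ne t}\sum_b\xi_{ta}^\top H^{1/2}v_{sb}\epsilon_{sb}\Big)\Bigm|\omega_t\Big],
\]
where $\tau_{ta}=\partial\epsilon_{ta}+\epsilon_{ta}\sum_b\xi_{ta}^\top H^{1/2}v_{tb}\epsilon_{tb}$ is a function of $Z_t$. Differentiating $\E_\theta[\epsilon_{ta}\mid\omega_t]=0$ shows that $\E[\tau_{ta}\mid\omega_t]=0$. We may therefore replace $\hat\theta_T$ by $\hat\theta_T-\theta$ on the right. Also, $\E[\tau_{ta}^2\mid\omega_t]\le C\|\xi_{ta}\|^2$.

Define the matrices $\phi_{ta}$ and the vector $Q$ by
\[
\phi_{ta}=\Phi'(u_{ta})\frac{v_{ta}(H^{1/2}\xi_{ta})^\top}{\lambda\,c_{ta}},\qquad
Q=\frac1T\sum_{s\ne t}\sum_{a,b}\phi_{ta}v_{sb}\,\epsilon_{ta}\epsilon_{sb}.
\]
Admissibility gives $\|\phi_{ta}\|_F^2\le c_{ta}\Phi'(u_{ta})^2$. The derivative formula yields
\[
\langle\Phi'(u)\,\partial u\rangle
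=\lambda\sqrt T\,\E[\Delta^\top Q]
+\big\langle\Phi'(u)(\partial\ell)^\top H^{-1/2}g\big\rangle
+\E\Big[\Delta^\top\frac1{\sqrt T}\sum_{t,a}\Phi'(u_{ta})\frac{v_{ta}}{c_{ta}}\tau_{ta}\Big].
\]
The last two terms are at most $C\lambda\sqrt n$ in absolute value, by Cauchy--Schwarz and \eqref{eq:Phi}. For the first of them, use $\|\partial\ell\|\le C\|\xi\|$ and $\langle\|g\|^2\rangle\le\E\|\Delta\|^2$. For the second, use that the summands are centered and orthogonal across $t$. Thus
\begin{equation}\label{eq:deriv}
|\langle\Phi'(u)\,\xi^\top\nabla_\theta u\rangle|\le\lambda\sqrt T\,|\E[\Delta^\top Q]|+C\lambda\sqrt n .
\end{equation}

\paragraph{Step 5: the remainder controls the derivative.}
Let
\[
N_t=T^{-1/2}\sum_{s\le t}\sum_b\phi_{sb}\epsilon_{sb},\qquad B_{ta}=\phi_{ta}M_{t-1}+N_{t-1}v_{ta}.
\]
The summands of $N_t$ are independent across rounds and vanish unless $X_s$ lies in a compact set. By \eqref{eq:Phi} and \eqref{eq:ros},
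\begin{equation}\label{eq:N}
\E\|N_t\|^4\le C(n^2+n/T)\le Cn^2 .
\end{equation}
By \eqref{eq:unobs}, inserting the factor $\iota_{sb}$ in the terms of $Q$ with $s<t$ does not change $\E[\Delta^\top Q]$. Grouping the terms by their later time index then gives
\[
\E[\Delta^\top Q]=\langle D^\top B\rangle .
\]
The variables $M_{t-1}$ and $N_{t-1}$ are centered and independent of $\omega_t$, so $\E[B_{ta}\mid\omega_t]=0$. We may thus replace $D$ by
\[
\tilde D_{ta}=D_{ta}-g_{ta}\ID\{q_{ta}>\delta\}.
\]
Since $D_{ta}=\iota_{ta}D_{ta}$, we have $\|g_{ta}\|^2\le q_{ta}\E[\|D_{ta}\|^2\mid\omega_t]$. On $\{q_{ta}\le\delta\}$, this gives $(1-\delta)\E[\|D_{ta}\|^2\mid\omega_t]\le\E[\|D_{ta}-g_{ta}\|^2\mid\omega_t]$. By \eqref{eq:bessel}, $\langle\|\tilde D\|^2\rangle\le\cR_T/(1-\delta)$. Furthermore, $\tilde D_{ta}$ vanishes unless $\chi_{ta}=\ID\{A_t=a\text{ or }q_{ta}>\delta\}$ equals one. Therefore
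\begin{equation}\label{eq:CS}
|\E[\Delta^\top Q]|^2\le\frac{\cR_T}{1-\delta}\,\langle\chi\|B\|^2\rangle .
\end{equation}

Writing $M$ and $N$ for their values at time $t-1$, we have
\[
\langle\chi\|B\|^2\rangle\le\langle\|\phi M\|^2\rangle+\langle q\|Nv\|^2\rangle+\langle|\chi-q|\,\|Nv\|^2\rangle+2\langle\|\phi M\|\,\|Nv\|\rangle .
\]
Put $P_t=\sum_a\E[\phi_{ta}^\top\phi_{ta}]$ and $V_t=\sum_a\E[q_{ta}v_{ta}v_{ta}^\top]$. The average of the $V_t$ is $\bar V=H^{-1/2}H_TH^{-1/2}$. Because $\omega_t$ is independent of $\F_{t-1}$, the first two terms add up to
\[
\frac1{T^2}\sum_{s<t}\big\{\tr(P_tV_s)+\tr(P_sV_t)\big\}\le\|\bar V\|\,\langle\|\phi\|_F^2\rangle\le\|\bar V\|\,n .
\]
For the third term, note that $\E[(\chi_{ta}-q_{ta})^2\mid\omega_t]\le q_{ta}(1-q_{ta})/\delta$. Conditional Cauchy--Schwarz, \eqref{eq:N} and \eqref{eq:u} bound it by
\[
Cn\big\langle c\sqrt{q(1-q)}\big\rangle\le Cn\,\langle c\rangle^{1/2}m^{1/2}\le Cn^{3/2}.
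\]
By independence and \eqref{eq:Phi}, the fourth term is at most $C\sqrt n\,\langle c\,\Phi'(u)\rangle\le Cn^{3/2}$. Hence
\begin{equation}\label{eq:B}
\langle\chi\|B\|^2\rangle\le n\big(\|\bar V\|+C\sqrt n\big).
\end{equation}

\paragraph{Step 6: conclusion.}
Dominated convergence gives $\int\lambda\|\bar V\|\to1$. Insert \eqref{eq:deriv}, \eqref{eq:CS} and \eqref{eq:B} in \eqref{eq:parts}, and apply Cauchy--Schwarz in $\theta$:
\[
2\Phi(1)\Gamma(\xi)\le(1+o(1))\Big(\frac{T\cR_T\bar n}{1-\delta}\Big)^{1/2}+o(1).
\]
By \eqref{eq:nbar},
\[
(T\cR_T\bar n)^{1/2}\le(T\cE_T\cR_T)^{1/2}+C\sqrt T\cR_T+C\sqrt{\cR_T}=(T\cE_T\cR_T)^{1/2}+o(1).
\]
So $\liminf(T\cE_T\cR_T)^{1/2}\ge(1-4\delta)\sqrt{1-\delta}\;\Gamma(\xi)$. Let $\delta\to0$ and take the supremum over $\xi$. Every step applies equally along a subsequence. \qed

\subsection{Proof of Theorem~\ref{thm:shared}}

Suppose that $\sqrt T\cR_T\to0$ along a subsequence, and restrict to it. We follow the previous proof with $\delta=1/8$, $\epsilon_{ta}=\epsilon_t$ and $v_t=v_{tA_t}$. Step 1 involves only observed data, and it gives $\bar n=\mathcal O(T^{-1/2})$.

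In Step 2, $D_{ta}=D_t$ and $g_{ta}=g_t$ no longer depend on $a$. Bessel's inequality for the single sequence $(\epsilon_t)$ gives
\[
\frac1T\sum_t\E\|D_t-g_t\|^2\le\cR_T,\qquad\frac1T\sum_t\E\|g_t-v_t\|^2\le m .
\]
The vectors $v_{ta}$, $a\in\A$, are orthogonal because $H$ is block diagonal. Hence $\langle cq(1-q)\rangle\le\langle c(u-\iota)^2\rangle\le m$, and $\langle c\Phi'(u)^2\rangle\le\langle c\Phi'(u)\rangle\le Cn$. In particular, \eqref{eq:parts} and \eqref{eq:N} remain valid.

In Step 4, differentiate the likelihood of the history, with $\epsilon_t=Y_t(A_t)-X_t^\top\theta_{A_t}$. Now $\tau_{ta}=\xi_{ta}^\top H^{1/2}v_t(\epsilon_t^2-1)$ is a martingale difference. So \eqref{eq:deriv} holds with
\[
Q=T^{-1/2}\sum_tB_t\epsilon_t,\qquad B_t=\Big(\sum_a\phi_{ta}\Big)M_{t-1}+N_{t-1}v_t,\qquad\frac1T\sum_t\E\|B_t\|^2\le Cn .
\]
Let $\bar v_t=\E[v_t\mid\omega_t]$ and $\tilde v_t=v_t-\bar v_t=\sum_a(\iota_{ta}-q_{ta})v_{ta}$. Then
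\[
\E[\Delta^\top Q]=\frac1T\sum_t\E\big[(D_t-g_t)^\top B_t+(g_t-\bar v_t)^\top N_{t-1}\tilde v_t+\bar v_t^\top N_{t-1}\tilde v_t\big].
\]
The first term is at most $C\sqrt{\cR_Tn}$ in absolute value. For the others, put $\varsigma=\sup_\theta\langle q(1-q)\rangle$. It tends to zero, since $\langle q(1-q)\rangle\le2T^{-1}\sum_t\Pr_\theta(A_t\ne A_t^*)$.

Conditioning on $\omega_t$ bounds the second term by $C\sqrt{nm}\,\langle cq(1-q)\rangle^{1/2}\le Cn\varsigma^{1/4}$. For the third, use H\"older's inequality with exponents $4$ and $4/3$, and the independence of $\bar v_t$ and $N_{t-1}$. The bound is
\[
C\sqrt n\,\langle c^{2/3}q(1-q)\rangle^{3/4}\le C\sqrt n\,\langle cq(1-q)\rangle^{1/2}\varsigma^{1/4}\le Cn\varsigma^{1/4}.
\]
Now \eqref{eq:parts} and \eqref{eq:deriv} give
\[
2\Phi(1)\Gamma(\xi)\le C(T\cR_T\bar n)^{1/2}+C\sqrt T\,\bar n\,\varsigma^{1/4}+o(1)\to0 .
\]
This holds for every admissible $\xi$, which contradicts $\Gamma>0$. \qed

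\subsection{Proof of Proposition~\ref{prop:oracle}}

By \eqref{eq:gamma}, there are $\theta\in\Theta$ and a closed ball $\mathcal X\not\ni0$ whose interior has positive $\nu_\theta$-measure. Let $x_0$ be its center, so that $x^\top x_0$ is bounded away from zero on $\mathcal X$. Put $\theta'=\theta+\rho T^{-1/2}x_0^{(1)}$. The Kullback--Leibler divergence between the two laws of $\mathcal H_T$ is at most $C\rho^2$. Fix $\rho>0$ so small that their total variation distance is at most $1/2$.

Let $\mathcal T$ be the set of $t\in[T/4,T/2]$ with $X_t\in\mathcal X$ and $A_t^*(\theta)\ne A_t^*(\theta')$. For some $c>0$, the two actions differ whenever $X_t\in\mathcal X$ and $-cT^{-1/2}<z(\theta,\omega_t)<0$. By Lemma~\ref{lem:boundary}(c), the binomial variable $|\mathcal T|$ exceeds $c'\sqrt T$ with probability tending to one.

In each round of $\mathcal T$, the action $A_t$ differs from one of the two oracle actions. Let $E$ be the event that it differs from $A_t^*(\theta)$ in at least half of these rounds. This event is determined by $\mathcal H_T$, so $\Pr_\theta(E)+\Pr_{\theta'}(E^c)\ge1/2$. Hence, under one of the two parameters and with probability at least $1/4-o(1)$, the procedure misses the oracle action in at least $c'\sqrt T/2$ rounds of $\mathcal T$.

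Work under that parameter. Condition on $\mathcal H_T$ and on all potential outcomes except the $Y_t(A_t^*)$ of the missed rounds in $\mathcal T$. These were not observed, so they remain independent with their original laws. Then $\Delta-W$ is a constant plus a linear combination of independent standardized noises with bounded fourth moments. On the event above, its second moment is at least $c''T^{-1/2}$. Its fourth moment is at most $C$ times the square of its second moment. The Paley--Zygmund inequality completes the proof. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $r_T=(Th)^{-1/2}$ and $\delta_t=\theta-\vartheta_t$. Note that $r_T^2\le T^{-1/2}\le h$. Let $\Lambda$ denote any quantity of the form $C(1+\|X_t\|)^j$. All conditional moments of $\|v_{ta}\epsilon_{ta}\|$ given $\omega_t$ are bounded by such quantities.

By Lemma~\ref{lem:pilot}, $\|\delta_t\|_q\le Ct^{-1/2}$ for every fixed $q$. With \eqref{eq:lip}, this shows that the procedure implements $\pi$ and that $H_T-H=\mathcal O(T^{-1/2})$.

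\paragraph{Step 1: bounds on the weights.}
For $t>t_0$, we have $h_t\le1$ and $th_t^2\ge\sqrt{t_0}\ge1$. Also $h_t=h$ for $t\ge T/\sqrt{t_0}$. Splitting the sums over $t_0<t\le T$ at this point gives
\begin{equation}\label{eq:sums}
\frac1T\sum h_t\le h+\frac2{\sqrt T},\qquad
\sum\frac1{t^2h_t^3}\le\frac4{h\sqrt{t_0}},\qquad
\sum\frac1{th_t^3}\le\frac T{h\sqrt{t_0}} .
\end{equation}
In case (a), moreover, $\max_{t>t_0}h_t\to0$, $T^{-1}\sum h_t\sim h$ and $T^{-1}\sum h_t^{-1}\sim h^{-1}$.

The derivatives of $w_{ta}$ vanish unless $|z|\le Ch_t$. By \eqref{eq:gradz} and Lemma~\ref{lem:boundary}(b), for $\vartheta\in\K$, $j\in\{1,2\}$ and $q\ge1$,
\begin{equation}\label{eq:w}
\|\nabla^jw_{ta}(\vartheta)\|\le Ch_t^{-j},\qquad\E\big[\Lambda\|\nabla^jw_{ta}(\vartheta)\|^q\big]\le Ch_t^{1-jq}.
\end{equation}
Since $\vartheta_t$ is $\F_{t-1}$-measurable, these bounds apply conditionally at every point between $\vartheta_t$ and $\theta$.

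\paragraph{Step 2: the estimating function.}
Define
\[
\Psi=\frac{H^{-1/2}}{\sqrt T}\sum_t\{\psi_t(\vartheta_t)+\nabla\psi_t(\vartheta_t)\delta_t\},\qquad
\hat J=-\frac1T\sum_tH^{-1/2}\nabla\psi_t(\vartheta_t)H^{-1/2}.
\]
If $\hat J$ is invertible and $\tilde\theta\in\K$, then $\Delta=\hat J^{-1}\Psi$. Put
\[
\rho_{ta}=w_{ta}(\vartheta_t)+\nabla w_{ta}(\vartheta_t)^\top\delta_t-w_{ta}(\theta),\qquad
m_{ta}=\mu(X_t^\top\theta_a)-\mu(X_t^\top\vartheta_{t,a}).
\]
Direct expansion gives $\Psi=\Psi_0+\Psi_1+\Psi_2$, where
\begin{gather*}
\Psi_0=\frac1{\sqrt T}\sum_{t,a}w_{ta}(\theta)v_{ta}\epsilon_{ta},\qquad
\Psi_1=\frac1{\sqrt T}\sum_{t,a}\rho_{ta}v_{ta}\epsilon_{ta},\\
\Psi_2=\frac{H^{-1/2}}{\sqrt T}\sum_{t,a}X_t^{(a)}\Big[w_{ta}(\vartheta_t)\big\{m_{ta}-\mu'(X_t^\top\vartheta_{t,a})X_t^\top\delta_{t,a}\big\}+m_{ta}\nabla w_{ta}(\vartheta_t)^\top\delta_t\Big].
\end{gather*}
The sum $\Psi_0$ has independent centered terms, and $\|\Psi_0\|_q\le C$. Taylor's formula and \eqref{eq:w} give
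\begin{equation}\label{eq:rho}
\E[\Lambda|\rho_{ta}|^q\mid\F_{t-1}]\le C\|\delta_t\|^{2q}h_t^{1-2q}.
\end{equation}
For $q\ge2$ we have $t^{-q}h_t^{1-2q}\le t^{-2}h_t^{-3}$. Thus \eqref{eq:ros} and \eqref{eq:sums} yield
\[
\|\Psi_1\|_q\le C\big(r_Tt_0^{-1/4}+T^{-1/2}\big).
\]
The summands of $\sqrt T\Psi_2$ vanish for $t\le t_0$, and are otherwise bounded by $\Lambda(1+\|\nabla w_{ta}(\vartheta_t)\|)\|\delta_t\|^2$. In \eqref{eq:ros}, the conditional means contribute $C\sum_{t>t_0}t^{-1}$. The other two terms are bounded, because $h_t^{-1}\le\sqrt t$. So
\[
\|\Psi_2\|_q\le CT^{-1/2}\big(1+\log(1/h)\big)=o(r_T).
\]

\paragraph{Step 3: the Jacobian.}
Write $\hat J=J-\Xi+\Xi'$, where
\[
J=\langle w(\theta)vv^\top\rangle,\qquad
\Xi=\frac1T\sum_{t,a}v_{ta}\epsilon_{ta}\big(H^{-1/2}\nabla w_{ta}(\vartheta_t)\big)^\top .
\]
The $t$-th summand of $TH^{1/2}\Xi'H^{1/2}$ is
\[
\sum_a\Big\{w_{ta}(\vartheta_t)\mu'(X_t^\top\vartheta_{t,a})X_t^{(a)}X_t^{(a)\top}-m_{ta}X_t^{(a)}\nabla w_{ta}(\vartheta_t)^\top-\E\big[w_{ta}(\theta)\mu'(X_t^\top\theta_a)X_t^{(a)}X_t^{(a)\top}\big]\Big\}.
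\]
Its conditional mean is $\mathcal O(\|\delta_t\|)$, by \eqref{eq:w} with $j=q=1$. Its norm is at most $\Lambda(1+\|\delta_t\|/h_t)$, which has bounded moments. Hence \eqref{eq:ros} gives
\[
\|\Xi'\|_q\le CT^{-1/2},\qquad\|\Xi\|_q\le C\big\{(Th)^{-1/2}+(Th)^{1/q-1}\big\}\le Cr_T .
\]
Let $\Xi_0$ be $\Xi$ with $\theta$ in place of $\vartheta_t$. It satisfies the same bound. By \eqref{eq:w} and \eqref{eq:sums},
\[
\|\Xi-\Xi_0\|_2^2\le CT^{-2}\sum t^{-1}h_t^{-3}\le Cr_T^2/\sqrt{t_0}.
\]
In case (a), interpolation between $L^2$ and $L^8$ then gives $\|\Xi-\Xi_0\|_4=o(r_T)$.

For $j=1,2$, let $G_j=\langle\ID\{A_t^*=a\}(1-w(\theta))^jvv^\top\rangle$. Rounds $t\le t_0$ contribute $\mathcal O(h^2)$ to $G_j$. By Lemma~\ref{lem:boundary} and \eqref{eq:sums},
\begin{equation}\label{eq:G}
G_j=\mathcal O(h),\qquad\text{and in case (a),}\quad\tr G_2=\big(2\kappa_0\gamma(\theta)+o(1)\big)h .
\end{equation}
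Since $w_{ta}(\theta)=0$ unless $a=A_t^*$, we have $J=I_d-G_1$ and $\E[\Psi_0\Psi_0^\top]=I_d-2G_1+G_2$.

\paragraph{Step 4: expansion of the estimator.}
The moment bounds hold for every $q$, and $r_T\le T^{-1/4}$. So, outside an event of probability $\mathcal O(T^{-4})$, we have $\|\hat J-I_d\|\le1/2$ and $\tilde\theta\in\K$. On that exceptional event, $\|\Delta\|\le C\sqrt T$. Expanding $\hat J^{-1}$ around $J^{-1}$, with $L=J^{-1}\Psi_0$, gives
\begin{equation}\label{eq:expand}
\Delta=L+J^{-1}(\Psi_1+\Psi_2+\Xi L)+R',\qquad\|R'\|_2\le C(T^{-1/2}+r_T^2)\le CT^{-1/2}.
\end{equation}
In particular, $\|\Delta-L\|_2\le Cr_T$. The vector $L$ has the form $\sum_tf_t(Z_t)$. By \eqref{eq:G}, its mean squared distance from $T^{-1/2}\sum_tv_{tA_t^*}\epsilon_{tA_t^*}$ is $\mathcal O(h)$. This proves the display in (b).

\paragraph{Step 5: the remainder in case (a).}
Steps 2--4 give $\|\Delta-L-\Xi_0\Psi_0\|_2=o(r_T)$. Write $\Xi_0=\sum_t\mathsf a_t$ and $\Psi_0=\sum_t\mathsf b_t$. The pairs $(\mathsf a_t,\mathsf b_t)$ are independent and centered. In the expansion of $\E\|\Xi_0\Psi_0\|^2$, only terms whose four indices are paired survive. Therefore
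\[
\E\|\Xi_0\Psi_0\|^2\le\big\|\E[\Psi_0\Psi_0^\top]\big\|\sum_t\E\|\mathsf a_t\|_F^2
+2\Big(\sum_t\E\|\mathsf a_t\|\|\mathsf b_t\|\Big)^2+\sum_t\E\|\mathsf a_t\|^2\|\mathsf b_t\|^2 .
\]
By \eqref{eq:w}, the last two terms are $\mathcal O(1/T)=o(r_T^2)$. Also $\E[\Psi_0\Psi_0^\top]\preceq I_d$. At most one arm contributes to $\mathsf a_t$. Where it does, \eqref{eq:gradz} gives $\|H^{-1/2}\nabla z\|=1+\mathcal O(h_t)$. By Lemma~\ref{lem:boundary}(c),
\[
\sum_t\E\|\mathsf a_t\|_F^2=\frac{1+o(1)}{T^2}\sum_{t>t_0}\sum_a\frac1{h_t^2}\,\E\Big[c_{ta}\,k'\Big(\frac{(2a-1)z}{h_t}\Big)^2\Big]
=\frac{2\kappa_1\gamma(\theta)+o(1)}{Th}.
\]
This proves the bound on $\cR_T(\theta)$.

\paragraph{Step 6: the risk.}
Since $\E[\Psi_0\Psi_0^\top]=J^2+G_2-G_1^2$, we have $\E\|L\|^2=d+\tr G_2+\mathcal O(h^2)$. We claim that
\begin{equation}\label{eq:cross}
\E[L^\top(\Delta-L)]=\mathcal O(T^{-1/2}).
\end{equation}
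The contribution of $R'$ has this order. We treat the other three terms of \eqref{eq:expand} in turn.

First, $L$ and $\Psi_1$ are martingales. By \eqref{eq:rho} with $q=1$, their cross term is at most $CT^{-1}\sum(th_t)^{-1}\le CT^{-1/2}$.

Second, the $t$-th summand of $\Psi_2$ is determined by $(\F_{t-1},\omega_t)$. It is therefore uncorrelated with the summands of $L$ from time $t$ on. The earlier ones add up to a vector of $L^2$ norm at most $C\sqrt{t/T}$. Conditioning on $\F_{t-1}$ bounds the cross term by $CT^{-1/2}\sum_tt^{-1}\sqrt{t/T}\le CT^{-1/2}$.

Third, $\E[L^\top J^{-1}\Xi L]$ is a bounded linear combination of terms $\E[\mathsf x_T\mathsf y_T\mathsf z_T]$. Here $\mathsf x$ and $\mathsf y$ are the partial sums of coordinates of $L$, and $\mathsf z$ is the partial sum of an entry of $\Xi$. These are martingales. Writing $\mathsf x_t'=\mathsf x_t-\mathsf x_{t-1}$ and so on,
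\[
\E[\mathsf x_T\mathsf y_T\mathsf z_T]=\sum_t\E\big[\mathsf z_{t-1}\mathsf x_t'\mathsf y_t'+\mathsf x_{t-1}\mathsf y_t'\mathsf z_t'+\mathsf y_{t-1}\mathsf x_t'\mathsf z_t'+\mathsf x_t'\mathsf y_t'\mathsf z_t'\big].
\]
The first product has mean zero, since $\mathsf x_t'\mathsf y_t'$ is independent of $\F_{t-1}$. Each of the others has mean $\mathcal O(T^{-3/2})$, by \eqref{eq:w} with $j=q=1$. This proves \eqref{eq:cross}.

Finally, $\E\|\Delta-L\|^2$ and $H_T-H$ are both $\mathcal O(T^{-1/2})$. Hence
\[
\cE_T(\theta)=\tr G_2+\mathcal O(h^2+T^{-1/2}).
\]
By \eqref{eq:G}, this gives the claims on $\cE_T$ in both (a) and (b). \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Along any subsequence on which $Te_T\cR_T$ is bounded, we have $\sqrt T\cR_T\to0$. Theorem~\ref{thm:lower} then gives the lower bound.

For the upper bound, fix $\delta>0$ and a taper with $4\kappa_0\kappa_1\le1+\delta$. Take $h=e_T/\{2\kappa_0\Gamma(1+\delta)\}$. By Theorem~\ref{thm:upper}(a), $\cE_T\le e_T$ for large $T$, and $\limsup Te_T\cR_T\le(1+\delta)^2\Gamma^2$. The actions do not depend on $\delta$. Letting $\delta$ tend to zero slowly enough with $T$ gives a single procedure that attains the bound. \qed

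\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:boundary}
Under Assumption~\ref{as:2}, the following hold.
\begin{enumerate}
\item[(a)] The matrix $H$ is smooth on a neighborhood of $\K$.
\item[(b)] For each $j$, $\E[(1+\|X\|)^j\ID\{|z(\theta,\omega)|\le h\}]\le C_jh$ for all $h>0$ and $\theta\in\K$.
\item[(c)] Let $F(\theta,x)$ be continuous and bounded by a polynomial in $\|x\|$. Let $\varphi$ be bounded, piecewise continuous and compactly supported. As $h\to0$, uniformly on $\K$,
\[
h^{-1}\E[F(\theta,X)\varphi(z/h)]\to\int\varphi\cdot\int F\sigma\,d\nu_\theta .
\]
\item[(d)] Formula \eqref{eq:gamma} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, it suffices to prove (a)--(c) locally in $\theta$. Choose invertible matrices $R_\beta$, smooth in $\beta$, with $\beta^\top R_\beta y=y_1$. Substitute $x=R_\beta y$. The density $\tilde f_\beta$ of $y$ and all its derivatives in $\beta$ decay faster than any power of $\|y\|$, locally uniformly in $\beta$. In these coordinates, the policy is a function of $y_1$ that does not involve $\theta$. Differentiation under the integral proves (a).

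Consequently $\sigma(\theta,x)\asymp\|x\|$, and its derivatives in $\theta$ are $\mathcal O(\|x\|)$. For finite $U$,
\begin{equation}\label{eq:gradz}
\nabla z=\frac{X^{(1)}-X^{(0)}}{\sigma}-z\nabla\log\sigma,\qquad\|\nabla z\|+\|\nabla^2z\|\le C(1+|z|).
\end{equation}

Infinite values of $U$ contribute nothing to (b) or (c). Condition on a finite value $U=u$, and put $y=(u+h\zeta,y')$. Then
\[
h^{-1}\E[F\varphi(z/h)\mid U=u]=\iint(F\tilde f_\beta)(y)\,\varphi\big(\zeta/\sigma(y)\big)\,d\zeta\,dy'.
\]
The integrand vanishes unless $|\zeta|\le C\|y\|$. By the decay of $\tilde f_\beta$, it is at most $C(1+|\zeta|)^{-2}(1+\|y'\|)^{-p}$, uniformly in $u$ and $h$. This proves (b). Let $h\to0$ along any convergent sequence of parameters. By dominated convergence, the integral tends to $\int\varphi\cdot\int(F\sigma\tilde f_\beta)(u,y')\,dy'$, evaluated at the limiting parameter. Averaging over $U$ proves (c), with a limit that is continuous in $\theta$.

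For (d), let $\xi$ be admissible and let $k$ be a taper. Use $\pi_0=1-\pi_1$, integrate by parts, and apply \eqref{eq:gradz} and (c):
\[
2\Gamma(\xi)=\lim_{h\to0}\int\E\big[k(z/h)\dv(\xi_1-\xi_0)\big]d\theta
=\iint(x^{(1)}-x^{(0)})^\top(\xi_0-\xi_1)\,d\nu_\theta\,d\theta .
\]
By admissibility, the right side is at most $2\int\lambda\gamma$. This value is approached by the fields
\[
\xi_a=(-1)^a\lambda\,c_a\,\chi(x)\,H^{-1}(x^{(1)}-x^{(0)})/\sigma,
\]
where the smooth cutoffs $\chi$ increase to one on $\R^p\setminus\{0\}$. Since $\gamma$ is continuous, the supremum over $\lambda$ is $\sup_\Theta\gamma$.
\end{proof}

If $A^*(\vartheta)\ne A^*(\theta)$, then $|z(\theta,\omega)|\le C\|\vartheta-\theta\|$. So part (b) gives, for $\theta,\vartheta\in\K$,
\begin{equation}\label{eq:lip}
\E\big[(1+\|X\|)^j|\pi_a(\vartheta,X)-\pi_a(\theta,X)|\big]\le C_j\|\vartheta-\theta\| .
\end{equation}

\begin{lemma}\label{lem:pilot}
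Let Assumption~\ref{as:2} hold. Put $\underline\mu(x)=\min_{a,\,\theta\in\K}\mu'(x^\top\theta_a)$ and
\[
m_0=\min_{\vartheta\in\K}\lambda_{\min}\Big(\sum_a\E\big[\pi_a(\vartheta,X)\,\underline\mu(X)\,X^{(a)}X^{(a)\top}\big]\Big).
\]
Then $m_0>0$. If $\eta\ge1/m_0$, then $\sup_{\theta\in\Theta}\E_\theta\|\vartheta_t-\theta\|^{2j}\le C_jt^{-j}$ for every integer $j\ge1$.
\end{lemma}

\begin{proof}
The matrix is positive definite because $H(\vartheta)\succ0$ and $\underline\mu>0$. It is continuous in $\vartheta$ by \eqref{eq:lip}. Hence $m_0>0$.

Let $\delta_t=\theta-\vartheta_t$, and let $\zeta_t$ be the vector multiplying $\eta/t$ in \eqref{eq:pilot}. Its conditional moments given $\F_{t-1}$ are bounded. By the mean value theorem, $\E[\delta_t^\top\zeta_t\mid\F_{t-1}]\ge m_0\|\delta_t\|^2$. Projection on $\K$ does not increase the distance to $\theta$, so $\|\delta_{t+1}\|\le\|\delta_t-\eta\zeta_t/t\|$. With $b_{j,t}=\E\|\delta_t\|^{2j}$, a second-order expansion gives
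\[
b_{j,t+1}\le(1-2j/t)\,b_{j,t}+Ct^{-2}b_{j-1,t}+Ct^{-2j}.
\]
We argue by induction on $j$, starting from $b_{0,t}=1$. The last two terms are then at most $Ct^{-j-1}$. Since $(t+1)^{-j}\ge(1-j/t)t^{-j}$, induction on $t\ge2j$ gives $b_{j,t}\le C_jt^{-j}$ for $C_j$ large enough.
\end{proof}

\end{document}
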